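# The exact restricted isometry threshold of the limited shrinkage thresholding ADMM for compressed sensing signal reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited shrinkage thresholding ADMM of Li and Wang shrinks each iterate at a level $\kappa$ and truncates it to $s$ entries. Its known analysis concerns stationarity, and asks for a large penalty $\rho$ and a small $\kappa$. We determine how far its guarantees can be improved. Consider exact data, the least squares loss, soft thresholding and a step size at most $1/2$. If $\delta_{3s}<\sqrt{2/3}$ and $\kappa$ is large, the time-averaged squared error is asymptotically $O(\rho)$ from every initial point. Conversely, we construct a matrix with $\delta_{3s}=\sqrt{2/3}$ on which the algorithm, started at zero with ties resolved by index, never comes closer to the signal than the origin. This holds for every step size, every penalty sequence and a class of monotone operators containing SCAD, MCP, log-sum and $\ell_p$. For soft thresholding, arbitrary initial points and signal amplitudes at most $\alpha\le\kappa/2$, the threshold is $\sqrt{2/3}-\Theta(\alpha/\kappa)$.

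**Keywords:** Sparse recovery; Limited shrinkage thresholding operator; Restricted isometry property; Lower bound; ADMM

## 1. Introduction

Compressed sensing seeks an $s$-sparse signal $\bar x\in\mathbb R^n$ from data $b=-A\bar x+e$, where $A\in\mathbb R^{m\times n}$ and $e$ is noise. One approach is the constrained model

$$\min_x f(Ax+b)\quad \text{s.t.}\quad \|x\|_0\le s. \tag{1}$$

Another, for $e=0$, is the relaxation

$$\min_x \|x\|_1\quad \text{s.t.}\quad Ax+b=0. \tag{2}$$

Both are usually studied through the restricted isometry property (RIP). Cai and Zhang [3] proved that (2) recovers $\bar x$ when $\delta_{ts}<\sqrt{(t-1)/t}$, and that this is sharp for $t\ge4/3$. Examples for $t=2$ were given earlier by Davies and Gribonval [4]. The standard guarantees for truncation methods are more restrictive. Hard thresholding pursuit succeeds when $\delta_{3s}<1/\sqrt3$ [5], and iterative hard thresholding succeeds when $\delta_{3s}<(\sqrt5-1)/2\approx0.618$ [6].

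Hu, Hu and Yang [2] introduced limited shrinkage thresholding (LST) operators and combined them with truncation. Li and Wang [1] used that iteration as the inner solver of an ADMM for (1), called ILSTAT-ADMM. Their experiments indicate that shrinkage improves recovery, but their theory treats it only as an error. At unit step size, their inner estimate [1, (61)] requires $\delta_{3s}<1/2$, and its error term is proportional to $\kappa$. This leaves open what the algorithm can recover with the best parameters, and whether shrinkage provably helps.

Two other lines of work are close to these questions. Zhang [7] obtained sharp RIP thresholds for the global minimizers of the sparsity-restricted LASSO, whereas the inner solver of [1] only reaches stationary points. Garber [8] showed, for low-rank problems, that truncated projections agree with exact ones near a solution. Here the truncation may be active from the first step onward.

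This paper makes the following contributions.

1. For soft thresholding and sufficiently flat nonconvex operators, we prove recovery in time average under $\delta_{ts}<\sqrt{(t-1)/t}$, for integers $t\ge2$. For $t=3$ the bound is about $0.816$. The parameters must lie in the regime opposite to that of [1]: large $\kappa$ and small $\rho$. A finite-horizon version allows noise and nonconvex coercive losses whose unique minimizer is $0$.
2. If $\delta_{2s}<1$, soft thresholding with large $\kappa$ succeeds in the same sense on every signal that uniquely solves (2). It fails on every signal that does not solve (2).
3. We construct an instance with $\delta_{ts}=\sqrt{(t-1)/t}$ on which the algorithm fails from the zero initial point. The failure persists for all admissible LST operators, step sizes, penalty sequences and separable convex losses minimized at $0$.
4. For soft thresholding and arbitrary initial points, our lower bound on $\kappa$ is necessary up to a constant factor near $\delta_{3s}=\sqrt{2/3}$. Without shrinkage, failure occurs at $\delta_{3s}<0.79$ for every step size and penalty.

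Our rates are sublinear, while those of [5,6] are linear on their smaller ranges. The energy argument in Section 4 follows the analysis of Bregman iterations for convex problems [9,10]. The new ingredient is Lemma 1, which makes it valid under truncation. The matrices in Section 5 have a one-dimensional kernel with two flat parts, as in [3,4]. The idea of hiding a vector in the convex hull of other columns is familiar from greedy methods [11].

Section 2 fixes notation, and Section 3 gives the optimality conditions. Section 4 proves the recovery results, Section 5 gives the examples, and Section 6 concludes.

## 2. Some preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for the $j$th column of $A$, and $\mathbf 1$ for a vector of ones. The signal $\bar x$ has support $\Gamma$ with $|\Gamma|\le s$, and $\alpha>0$ is an upper bound on $\|\bar x\|_\infty$. Throughout, $t\ge2$ is an integer and $\delta^*=\sqrt{(t-1)/t}$.

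The operator $\mathbb H_s$ keeps $s$ entries of largest magnitude, with ties resolved in favor of smaller indices. The notation $x\in\mathbb H_s(u)$ allows any resolution of ties.

**Definition 1.** The constant $\delta_r$ is the least $\delta\ge0$ such that $(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ for all $r$-sparse $x$. Equivalently, it is the largest norm of a principal submatrix of $A^\top A-I$ of order at most $r$.

**Definition 2.** Following [2], $\mathbb{LT}:\mathbb R\to\mathbb R$ is an *LST operator of level* $\kappa\ge0$ if it vanishes on $[-\kappa,\kappa]$ and $|\mathbb{LT}(u)-u|\le\kappa$ for all $u$. It acts on vectors entrywise.

1. It is *admissible* if it is odd, strictly increasing on $[\kappa,\infty)$, and satisfies $\mathbb{LT}(u)\le u$ for $u\ge0$.
2. It is *$\mu$-regular*, where $0\le\mu<1$, if it is admissible and Lipschitz with constant $1/(1-\mu)$.

The SCAD, MCP and $\ell_p$ operators of [1, Table 1] are admissible, as is the log-sum operator for $\lambda<\epsilon^2$. Soft thresholding is $0$-regular, and at $\kappa=0$ it is the identity. In the notation of that table, SCAD, MCP and log-sum are regular with $\mu=1/(a-1)$, $1/\gamma$ and $\lambda/\epsilon^2$, respectively.

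If $\mathbb{LT}$ is $\mu$-regular, and scalars satisfy $x=\mathbb{LT}(x+q)$ and $x'=\mathbb{LT}(x'+q')$, then monotonicity and the Lipschitz bound give

$$(q-q')(x-x')\ge-\mu(x-x')^2. \tag{3}$$

**Assumption 1.** We have $\delta_{2s}\le\delta$ for some $\delta\in(0,1)$, the step size $1/v$ satisfies $v>1+\delta$, and $\mathbb{LT}$ is $\mu$-regular with $4v\mu\le1-\delta$.

This assumption is in force in Sections 3 and 4.

## 3. Optimality conditions

The stationary points in [1] satisfy a relation of the form

$$x\in\mathbb H_s\circ\mathbb{LT}(x+q). \tag{4}$$

Because of the truncation, this relation between $x$ and $q$ is not monotone. We show that it is nearly monotone with respect to one well-chosen pair.

**Definition 3.** A vector $\bar w\in\mathbb R^m$ is a *certificate with margin* $\nu\ge0$ if $\bar q=A^\top\bar w/v$ satisfies

$$\bar x_i=\mathbb{LT}(\bar x_i+\bar q_i)\quad(i\in\Gamma),\qquad |\bar q_j|\le\kappa-\alpha-\nu\quad(j\notin\Gamma).$$

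**Lemma 1.** *If $\bar w$ is a certificate with margin $\nu$, then every pair satisfying (4) obeys*

$$\langle q-\bar q,x-\bar x\rangle\ge\nu\|x_{\Gamma^c}\|_1-\mu\|x-\bar x\|^2 .$$

**Proof.** Put $h=x-\bar x$ and $S=\operatorname{supp}(x)$, and let $\tau$ be the $s$th largest magnitude in $x$. We bound $(q_i-\bar q_i)h_i$ in three cases.

If $i\in S\cap\Gamma$, then (3) gives the lower bound $-\mu h_i^2$.

If $i\in S\setminus\Gamma$, apply (3) with $(x',q')=(0,\kappa\operatorname{sgn}x_i)$. This gives $q_ix_i\ge\kappa|x_i|-\mu x_i^2$, so

$$(q_i-\bar q_i)h_i\ge(\alpha+\nu)|x_i|-\mu h_i^2 .$$

If $i\in\Gamma\setminus S$, then $|\mathbb{LT}(q_i)|\le\tau$, so $|q_i|\le\kappa+\tau$, as in [1, Lemma 3]. Choose $q_i'\in[-\kappa,\kappa]$ with $|q_i-q_i'|\le\tau$. Applying (3) to $(0,q_i')$ and $(\bar x_i,\bar q_i)$ gives

$$(q_i-\bar q_i)h_i\ge-\alpha\tau-\mu h_i^2 .$$

If $\tau>0$, then $|S|=s$, and so $|\Gamma\setminus S|\le|S\setminus\Gamma|$. Hence $\tau|\Gamma\setminus S|\le\|x_{\Gamma^c}\|_1$, which also holds when $\tau=0$. Summing over $i$ proves the lemma. □

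The next lemma is a quantitative dual form of the theorem of Cai and Zhang [3]. We give a direct proof. Set

$$\theta=\delta/\delta^*,\qquad D=v\kappa\sqrt{2s/(1-\delta)} .$$

**Lemma 2.** *Let $\delta_{ts}\le\delta<\delta^*$ and $(1-\theta)\kappa\ge\alpha$. Then there is a certificate with margin $(1-\theta)\kappa-\alpha$ and $\|\bar w\|^2\le D^2/2$.*

**Proof.** Since $\mathbb{LT}$ is continuous and onto, there is $\zeta\in[-1,1]^\Gamma$ with $\bar x_i=\mathbb{LT}(\bar x_i+\kappa\zeta_i)$ on $\Gamma$. For $E\subset\Gamma^c$ with $|E|\le(t-1)s$, let $w_E$ be the unique vector of least norm such that

$$A_i^\top w=\zeta_i\quad(i\in\Gamma),\qquad |A_j^\top w|\le\theta\quad(j\in E).$$

These constraints are feasible because the columns involved are independent. By the KKT conditions, $w_E=Ar$ for some $r$ supported in $\Gamma\cup E$, and $A_j^\top w_E=-\theta\operatorname{sgn}r_j$ on $E'=E\cap\operatorname{supp}(r)$. In particular, $w_{E'}=w_E$. Moreover,

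$$(1-\delta)\|r\|^2\le\|w_E\|^2=\langle r,A^\top w_E\rangle\le\sqrt s\,\|r\| ,$$

so $\|w_E\|^2\le s/(1-\delta)$.

The restriction of $A^\top Ar-r$ to $\Gamma\cup E'$ has norm at most $\delta\|r\|$. Its entries on $E'$ have magnitude $\theta+|r_j|$. Therefore

$$\theta^2|E'|\le\delta^2\|r_\Gamma\|^2-\|r_\Gamma-\zeta\|^2\le\frac{\delta^2s}{1-\delta^2},$$

where the last step maximizes over $r_\Gamma$. Since $1-\delta^2>1/t$, we obtain $|E'|<(t-1)s$.

Now choose $E$ to maximize $\|w_E\|$. If $|A_j^\top w_E|>\theta$ for some $j\notin\Gamma$, then $E'\cup\{j\}$ is an allowed set whose minimizer has strictly larger norm. This is a contradiction. Thus $\bar w=v\kappa w_E$ has the required properties. □

## 4. Recovery by the limited shrinkage thresholding ADMM

### 4.1. Algorithm description

We study Algorithm 1 of [1], with its $x$-step computed as in [1, (39)–(40)] and without a stopping test.

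> **Algorithm 1 (ILSTAT-ADMM).** Choose an $s$-sparse $x^0$ and vectors $y^0,z^0$. For $k=0,1,\dots$:
>
> **Step 1.** Put $b^k=y^k+z^k/\rho-b$ and $x^{k,0}=x^k$. Iterate
> $$x^{k,j+1}=\mathbb H_s\circ\mathbb{LT}\big(x^{k,j}-\tfrac1vA^\top(Ax^{k,j}-b^k)\big),$$
> and set $x^{k+1}=\lim_j x^{k,j}$.
>
> **Step 2.** Take $y^{k+1}\in\arg\min_y f(y)+\frac\rho2\|Ax^{k+1}+b-y-z^k/\rho\|^2$.
>
> **Step 3.** Set $z^{k+1}=z^k+\rho(y^{k+1}-Ax^{k+1}-b)$.

If an inner loop has no limit, the algorithm stays in that loop forever. The *one-step variant* sets $x^{k+1}=x^{k,1}$ instead.

**Lemma 3.** *Under Assumption 1, every inner loop converges. Its limit $x$ satisfies (4) with $q=A^\top(b^k-Ax)/v$.*

**Proof.** Let $\phi(x)=\int_0^{|x|}(\mathbb{LT}^{-1}(r)-r)\,dr\ge0$. The convex function $\phi(x)+x^2/2-ux$ is minimized at $x=\mathbb{LT}(u)$. Its minimum is zero for $|u|\le\kappa$ and is nonincreasing in $|u|$. Hence $\mathbb H_s\circ\mathbb{LT}(u)$ minimizes $\sum_i\phi(x_i)+\frac12\|x-u\|^2$ over $s$-sparse $x$.

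Comparing this minimizer with the previous iterate shows that each inner step decreases $\frac12\|Ax-b^k\|^2+v\sum_i\phi(x_i)$ by at least $\frac{v-1-\delta}{2}\|x^{k,j+1}-x^{k,j}\|^2$. Thus the iterates are bounded, their increments tend to zero, and every cluster point satisfies the stated relation.

If two cluster points $x,x'$ have the same support, then (3) gives $\|A(x-x')\|^2\le v\mu\|x-x'\|^2$, so $x=x'$. A bounded sequence with vanishing increments and finitely many cluster points converges. □

### 4.2. Convergence analysis

Write $h^k=x^k-\bar x$, $\pi^k=z^k/\rho$ and $w^{k+1}=b^k-Ax^{k+1}$. Step 3 gives

$$w^{k+1}=\pi^{k+1}+y^k-y^{k+1}. \tag{5}$$

Let $Q=0$ for Algorithm 1, and let $Q(h)=v\|h\|^2-\|Ah\|^2$ for the one-step variant. In both cases $Q\ge0$ on $2s$-sparse vectors.

**Lemma 4.** *Let $\bar w$ be a certificate with margin $\nu$, and put $G_k=\frac12\|Ah^k\|^2+2v\nu\|x^k_{\Gamma^c}\|_1$. Then*

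$$\|w^{k+1}-\bar w\|^2+Q(h^{k+1})+G_{k+1}\le\|b^k-A\bar x-\bar w\|^2+Q(h^k).$$

**Proof.** The point $x^{k+1}$ satisfies (4) with $vq=A^\top w^{k+1}$ for Algorithm 1. For the one-step variant it satisfies (4) with

$$vq=A^\top w^{k+1}-(vI-A^\top A)(x^{k+1}-x^k).$$

In both cases,

$$2\langle w^{k+1}-\bar w,Ah^{k+1}\rangle=2v\langle q-\bar q,h^{k+1}\rangle+Q(h^{k+1})-Q(h^k)+Q(x^{k+1}-x^k).$$

The last term is nonnegative. Expand the squared norm of $b^k-A\bar x-\bar w=(w^{k+1}-\bar w)+Ah^{k+1}$. The claim then follows from Lemma 1 and $2v\mu\|h^{k+1}\|^2\le\frac12\|Ah^{k+1}\|^2$. □

**Theorem 1.** *Let Assumption 1 hold with $\delta_{ts}\le\delta<\delta^*$, and let $(1-\theta)\kappa\ge\alpha$. Let $e=0$, $f(y)=\frac12\|y\|^2$ and $0<\rho\le1$. If $z^0=-y^0$, then Algorithm 1 and its one-step variant satisfy, for every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\|x^k-\bar x\|^2\le\frac{2}{1-\delta}\left(\frac{(\|\pi^0\|+D)^2+v\|h^0\|^2}{K}+\rho D^2\right). \tag{6}$$

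*For an arbitrary initial point, the upper limit of the left side is at most $2\rho D^2/(1-\delta)$.*

**Proof.** Take $\bar w$ from Lemma 2. Steps 2 and 3 give $z^{k+1}=-\nabla f(y^{k+1})$, so $y^k=-\rho\pi^k$ for all $k$. Together with (5), this gives

$$b^k-A\bar x=(1-\rho)\pi^k,\qquad(1+\rho)\pi^{k+1}=w^{k+1}+\rho\pi^k. \tag{7}$$

By convexity of the squared norm,

$$\|b^k-A\bar x-\bar w\|^2\le(1-\rho)\|\pi^k-\bar w\|^2+\rho\|\bar w\|^2,$$

$$(1+\rho)\|\pi^{k+1}-\bar w\|^2\le\|w^{k+1}-\bar w\|^2+\rho\|\pi^k-\bar w\|^2 .$$

Combining these with Lemma 4 yields

$$\|\pi^{k+1}-\bar w\|^2+Q(h^{k+1})+G_{k+1}\le\|\pi^k-\bar w\|^2+Q(h^k)+\rho D^2 .$$

Summation and $G_k\ge\frac{1-\delta}2\|h^k\|^2$ give (6). For an arbitrary initial point, we have $z^1=-y^1$, so (6) applies from the first iterate onward. □

The next result needs only $\delta_{2s}<1$. After rescaling, this holds whenever every $2s$ columns of $A$ are independent.

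**Theorem 2.** *Run Algorithm 1 under Assumption 1 with soft thresholding, $e=0$ and $f(y)=\frac12\|y\|^2$. There is $\kappa_0$, depending on $A$, $\bar x$ and $\alpha$, such that the following hold for all $\kappa\ge\kappa_0$ and all initial points.*

1. *If $\bar x$ is the unique solution of (2), then $\limsup_K\frac1K\sum_{k=1}^K\|x^k-\bar x\|^2=O(\rho)$ as $\rho\to0$.*
2. *If $\bar x$ does not solve (2), then $\|x^k-\bar x\|_\infty\ge\min_{i\in\Gamma}|\bar x_i|$ for all $k\ge1$ and all $\rho>0$.*

**Proof.** (1) If $\bar x$ uniquely solves (2), there is $w$ with $A_i^\top w=\operatorname{sgn}\bar x_i$ on $\Gamma$ and $|A_j^\top w|<1$ off $\Gamma$ [12, Theorem 4.30]. For large $\kappa$, the vector $\bar w=v\kappa w$ is a certificate. The proof of Theorem 1 then applies with $\|\bar w\|$ in place of $D$.

(2) Choose $x'$ with $Ax'=A\bar x$ and $\|x'\|_1<\|\bar x\|_1$. Suppose that $x^k$ violates the claim. Then it has the signs of $\bar x$ on $\Gamma$, and $\|x^k\|_\infty\le2\alpha$. By Lemma 3, it satisfies (4) with $q$ in the range of $A^\top$. We have $q_i=\kappa\operatorname{sgn}\bar x_i$ on $\Gamma$ and $\|q\|_\infty\le\kappa+2\alpha$. Hence

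$$\kappa\|\bar x\|_1=\langle q,\bar x\rangle=\langle q,x'\rangle\le(\kappa+2\alpha)\|x'\|_1,$$

which is false for large $\kappa$. □

### 4.3. Convergence rate analysis

We now allow noise and a general loss. Neither convexity nor the Kurdyka–Łojasiewicz property is required.

**Theorem 3.** *Let Assumption 1 hold with $\delta_{ts}\le\delta<\delta^*$, and let $(1-\theta)\kappa\ge2\alpha$. Let $f$ be continuous and coercive, with unique global minimizer $0$. Suppose that the integer $K\ge1$ and the penalty $\rho>0$ satisfy*

$$\|e\|\le\frac D{2K},\qquad 8\rho D^2<\min_{\|y\|\ge D/(6K)}\big(f(y)-f(0)\big). \tag{8}$$

*Then Algorithm 1 and its one-step variant, started from $x^0=0$ and $y^0=z^0=0$, satisfy*

$$\frac1K\sum_{k=1}^K\|x^k-\bar x\|^2\le\frac{8D^2}{(1-\delta)K},\qquad\Big\|\frac1K\sum_{k=1}^Kx^k-\bar x\Big\|\le\frac{16D}{(1-\theta)(1-\delta)K}.$$

**Proof.** Take $\bar w$ from Lemma 2, so that $2\nu\ge(1-\theta)\kappa$. Put $w^0=y^{-1}=0$ and $\eta^k=2y^k-y^{k-1}-e$. By (5),

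$$b^k-A\bar x=w^k+\eta^k=w^{k+1}+Ah^{k+1}. \tag{9}$$

Let $V_k=(\|w^k-\bar w\|^2+Q(h^k))^{1/2}$. We prove by induction that, for $0\le k\le K$,

$$V_k\le D(1+k/K),\qquad\|y^k\|\le D/(6K).$$

The case $k=0$ holds because $Q(h^0)\le vs\alpha^2\le D^2/2$. If the bounds hold up to $k<K$, then $\|\eta^k\|\le D/K$, and Lemma 4 gives

$$V_{k+1}^2+G_{k+1}\le(V_k+D/K)^2. \tag{10}$$

This proves the bound on $V_{k+1}$, and hence $\|w^{k+1}\|\le3D$. The point $y^{k+1}$ minimizes $f(y)+\frac\rho2\|y-(y^k-w^{k+1})\|^2$, where $\|y^k-w^{k+1}\|\le4D$. Comparison with $y=0$ gives $f(y^{k+1})\le f(0)+8\rho D^2$. Now (8) completes the induction.

Summing (10) gives

$$\sum_{k=1}^KG_k\le D^2+\sum_{k=0}^{K-1}\Big(\frac{2DV_k}K+\frac{D^2}{K^2}\Big)\le4D^2,$$

which proves the first estimate. For $h=\frac1K\sum_{k=1}^Kh^k$, this bound and (9) give

$$\frac{\|h_{\Gamma^c}\|_1}{\sqrt s}\le\frac{4\sqrt2\,D}{(1-\theta)\sqrt{1-\delta}\,K},\qquad\|Ah\|\le\frac{4D}K .$$

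Split $\Gamma^c$ into consecutive groups $\Gamma_1,\Gamma_2,\dots$ of $s$ indices, in decreasing order of $|h_i|$, with the last group possibly smaller. Then $\sum_{j\ge2}\|h_{\Gamma_j}\|\le\|h_{\Gamma^c}\|_1/\sqrt s$. Applying the RIP to $h_{\Gamma\cup\Gamma_1}$ and to each remaining group gives

$$\sqrt{1-\delta}\,\|h\|\le\|Ah\|+\big(\sqrt{1+\delta}+\sqrt{1-\delta}\big)\frac{\|h_{\Gamma^c}\|_1}{\sqrt s}.$$

The second estimate follows, since the bracket is at most $2$ and $4+8\sqrt2<16$. □

**Remark 1.** If $0<\|e\|\le D/2$, take $K=\lfloor D/(2\|e\|)\rfloor$. The averaged iterate then has error at most $64\|e\|/((1-\theta)(1-\delta))$. Unlike [1, (61)], this bound has no term proportional to $\kappa$.

## 5. Worst-case examples

We now drop Assumption 1. All results in this section concern Algorithm 1, and "iterate" includes the inner iterates.

### 5.1. The sensing matrices

Let $N=2t-1$. Divide $n=(N+1)s$ indices into $N+1$ consecutive blocks of length $s$. The first $N$ are called *decoys*, and the last is $\Gamma$. Let $P\in\mathbb R^{(s-1)\times s}$ have orthonormal rows orthogonal to $\mathbf 1$. For $\sigma>0$, define

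$$A^{(\sigma)}=\omega\begin{pmatrix}I_{Ns}&\frac{\sigma}{Ns}\mathbf 1\mathbf 1^\top\\[2pt]0&\frac{\sigma}{\sqrt N}P\end{pmatrix},\qquad\omega=\sqrt{\frac{2N}{N+\sigma^2}}.$$

This matrix has $n-1$ rows. The signal $\bar x$ equals $\alpha$ on $\Gamma$ and zero elsewhere, and $b=-A^{(\sigma)}\bar x$.

**Lemma 5.** *The matrix $A=A^{(\sigma)}$ satisfies $\delta_{ts}^2=1-4t\sigma^2/(N+\sigma^2)^2$. In particular, $\delta_{ts}=\delta^*$ for $\sigma=1$.*

**Proof.** Since $P^\top P=I-\mathbf 1\mathbf 1^\top/s$,

$$(N+\sigma^2)(A^\top A-I)=\begin{pmatrix}(N-\sigma^2)I&\frac{2\sigma}s\mathbf 1\mathbf 1^\top\\[2pt]\frac{2\sigma}s\mathbf 1\mathbf 1^\top&-(N-\sigma^2)I\end{pmatrix}.$$

A principal submatrix of the right side with $i$ indices in $\Gamma$ and $ts-i$ outside has squared norm $(N-\sigma^2)^2+4\sigma^2i(ts-i)/s^2$. As $t\ge2$, the maximum over $0\le i\le s$ is attained at $i=s$. □

In the runs below, all iterates are constant on blocks, and $\mathbb H_s$ keeps the first block of largest magnitude. The vectors $y^k,z^k,b^k$ are constant on each of the $N$ upper blocks of rows and vanish on the last $s-1$ rows. For the losses considered, each step preserves this structure.

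Denote the block values of an iterate by $\xi_1,\dots,\xi_N$ on the decoys and by $\xi_0$ on $\Gamma$. Denote those of $b^k$ by $\omega\beta_1,\dots,\omega\beta_N$. With $g=\omega^2/v$, the argument of $\mathbb{LT}$ in Step 1 has block values

$$u_l=(1-g)\xi_l+g\beta_l-\frac{g\sigma}N\xi_0\quad(1\le l\le N),\qquad u_0=\xi_0+\frac\sigma N\sum_{l=1}^N(u_l-\xi_l). \tag{11}$$

The block $\Gamma$ is not kept when $|u_0|\le\max_{l\ge1}|u_l|$. Also, $\xi_0\le0$ implies $\|x-\bar x\|\ge\|\bar x\|$.

One special case will recur. Suppose that $g\beta_l=B$ for all $l$, that $\xi_0=0$, and that the kept decoy has value $\xi$. Then the values (11) on the other decoys, on the kept decoy and on $\Gamma$ are, respectively,

$$B,\qquad B-(g-1)\xi,\qquad\sigma(B-g\xi/N). \tag{12}$$

**Lemma 6.** *Consider an inner loop with an admissible operator and all $\beta_l\ge0$.*

1. *It cannot converge to a point with $\xi_0<0$.*
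2. *If $g>1$, $g\beta_l=B>\kappa$ for all $l$, and $\xi_0=0$ throughout, then it does not converge.*

**Proof.** (1) Each new value on $\Gamma$ is at least $\min\{u_0,0\}$, so a limit satisfies $\xi_0\ge\min\{u_0,0\}$. If $\xi_0<0$ at the limit, then the decoys vanish and all $u_l>0$. Thus $u_0>\xi_0$, a contradiction.

(2) Every new iterate has a block of magnitude at least $\mathbb{LT}(B)>0$. Convergence would force this block and its sign to be eventually constant. By (12), a negative value $\xi$ produces a positive argument on its block. A positive value produces an argument below $B$, so that block cannot be kept with a positive value. Both cases contradict convergence. □

### 5.2. Failure at the threshold

**Theorem 4.** *Let $s\ge1$ and $A=A^{(1)}$, so that $\delta_{ts}=\sqrt{(t-1)/t}$. Let $f(y)=\sum_i\ell(y_i)$, where $\ell$ is convex and differentiable with $\ell'(0)=0$. Start Algorithm 1 from $x^0=0$ and $y^0=z^0=0$, with any $v>0$. The penalty $\rho>0$ and the admissible LST operator may be chosen anew at every outer iteration. Then every iterate $x$ satisfies $\|x-\bar x\|\ge\|\bar x\|$.*

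**Proof.** We maintain the following conditions, with inequalities read entrywise:

$$z^k=-\nabla f(y^k),\qquad b\le y^k\le0. \tag{13}$$

They hold initially, and they imply $b^k=y^k-b-\nabla f(y^k)/\rho\ge0$. They pass from $k$ to $k+1$ whenever

$$0\le Ax^{k+1}\le b^k. \tag{14}$$

Indeed, Step 2 gives

$$\ell'(y_i^{k+1})+\rho y_i^{k+1}=\ell'(y_i^k)+\rho(Ax^{k+1}+b)_i .$$

By (13) and (14), the right side lies between $\ell'(b_i)+\rho b_i$ and $\rho y_i^k\le0$. Since $y\mapsto\ell'(y)+\rho y$ is strictly increasing, $b_i\le y_i^{k+1}\le0$. Step 3 gives the first part of (13).

*Case $g\le1$.* Suppose that an iterate has $\xi_l\ge0$ for $l\ge1$ and $\xi_0\le0$. By (11), all $u_l\ge0$ and $u_0\le\max_{l\ge1}u_l$. Hence $\Gamma$ cannot be kept with a positive value, and the next iterate has the same sign properties.

If the inner loop converges, Lemma 6(1) gives $\xi_0=0$ at the limit. Each new decoy value is at most $u_l$, so the limit satisfies $0\le\xi_l\le u_l$. This is equivalent to $0\le\xi_l\le\beta_l$, which is (14). By induction, $\xi_0\le0$ at every iterate.

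*Case $g>1$.* While the outer iterates remain zero, all $g\beta_l$ have a common value $B\ge0$. If $B\le\kappa$, the inner loop stays at zero and (14) holds.

Consider the first inner loop with $B>\kappa$, if there is one. If $g-1\ge g/N$, the third number in (12) lies between the first two. Otherwise $g<N/(N-1)\le3/2$. Then induction gives $0\le\xi\le B$, with all three numbers in $[0,B]$. In both cases $\Gamma$ is never kept. By Lemma 6(2), the algorithm never leaves this loop. □

**Remark 2.** Theorems 1 and 4 show that $\sqrt{(t-1)/t}$ is the exact RIP threshold of Algorithm 1 after optimization over its parameters and admissible operators. The argument for $g\le1$ also applies to $\sigma<1$. There a positive $u_0$ loses strictly to a decoy, and $\delta_{ts}\to\delta^*$ as $\sigma\to1$.

### 5.3. The necessary amount of shrinkage

**Theorem 5.** *Let $s\ge1$, $t=3$ and $f(y)=\frac12\|y\|^2$, and use soft thresholding of level $\kappa\ge0$. Put $\sigma=1+\alpha/(10\alpha+50\kappa)$. Then $A^{(\sigma)}$ satisfies*

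$$\delta_{3s}\le\sqrt{2/3}-\frac{\alpha}{50\alpha+250\kappa}.$$

*For all $v,\rho>0$ with $\rho v\kappa\le\alpha/7$, there is an initial point from which every iterate $x$ satisfies $\|x-\bar x\|\ge\|\bar x\|$. For $\kappa=0$, this covers all $v,\rho>0$, and $\delta_{3s}<0.79$.*

**Proof.** Here $N=5$ and $1<\sigma\le1.1$. On $[1,1.1]$, the derivative of $12\sigma^2/(5+\sigma^2)^2$ is $24\sigma(5-\sigma^2)/(5+\sigma^2)^3\ge1/3$. Lemma 5 gives $\delta_{3s}^2\le2/3-(\sigma-1)/3$, and therefore $\delta_{3s}\le\sqrt{2/3}-(\sigma-1)/5$. At $\sigma=1.1$ it gives $\delta_{3s}=0.7896\ldots$

Put $c=\sigma\alpha/5-\rho\kappa/g$. Since $1/g\le0.63v$, we have $c\ge\alpha/10$. The choice of $\sigma$ then ensures

$$(\sigma-1)(\kappa+2M)\le M/5\qquad\text{for all }M\ge c. \tag{15}$$

Let $x^0$ equal $c$ on the first decoy and zero elsewhere. Let $z^0=-y^0$ equal $\omega\rho\kappa/g$ on the upper $5s$ rows and zero on the others. Write $\beta_l=\kappa/g+d_l$, so that initially all $d_l=c$.

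The identities (7) hold for every $\rho>0$ and give $(1+\rho)b^{k+1}=b^k-b+(\rho-1)Ax^{k+1}$. When $x^{k+1}$ has $\xi_0=0$, the outer update is therefore

$$(1+\rho)d_l^+=d_l+c+(\rho-1)\xi_l. \tag{16}$$

*Case $g\le1$.* Put $\Lambda=\max_{l\ge1}u_l-\kappa$. We maintain the following properties, which hold initially:

- All $d_l\ge0$, and $\max_ld_l\ge c$.
- Exactly one block is nonzero. Its magnitude $M$ satisfies $M\ge c$ and $\Lambda\le2M$.
- Either (a) this block is a decoy $i$ with $\xi_i>0$ and $d_i\ge c$, or (b) it is $\Gamma$, with $\xi_0<0$ and $g(1+\sigma/5)>1$.

Consider an inner step. By (11), all $u_l\ge\kappa+gd_l$. We also have $\Lambda\ge gc+(1-g)c=c$ in state (a), and $\Lambda\ge gc+g\sigma c/5\ge c$ in state (b). By (11) and (15),

$$u_0\le\sigma(\kappa+\Lambda)-M/5\le\kappa+\Lambda .$$

Thus $\Gamma$ is not kept with a positive value.

If a decoy $l$ is kept, its new value is $\Lambda$, and $d_l\ge c$. Indeed, in state (a) either $l=i$ or $gd_l=\Lambda$, while in state (b) the index $l$ maximizes $d_l$.

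If $\Gamma$ is kept, its new value is negative, with magnitude greater than $\Lambda$. From state (a), this requires

$$(1-g)M\le u_i<-u_0\le\sigma gM/5,$$

which gives the inequality in (b).

In either event the new magnitude $M'$ satisfies $M'\ge\Lambda\ge\max\{c,g\max_ld_l\}$. The new value of $\Lambda$ is at most $g\max_ld_l+M'\le2M'$. Hence inner steps preserve the properties.

If the loop converges, Lemma 6(1) shows that its limit is in state (a). There $M=u_i-\kappa$, so $M=d_i$, and $gd_l\le M$ for all $l$. By (16),

$$d_i^+=\frac{c+\rho M}{1+\rho}\in[c,M],\qquad0\le gd_l^+\le M+c\le2M\quad(l\ne i).$$

Thus the outer update also preserves the properties, and $\xi_0\le0$ at every iterate.

*Case $g>1$.* In the first inner loop, (12) applies with $B=\kappa+gc$. As long as $\Gamma$ is not kept, we have $|\xi|\ge c$. By (15) with $M=gc$,

$$(\sigma-1)B\le g|\xi|/5 .$$

In particular, $u_0\le B$ whenever $\xi>0$.

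If $g\le2$, induction gives $0<\xi\le gc$, with all three numbers in (12) in $[0,B]$. If $g>2$ and $\xi>0$, then $B-(g-1)\xi\le u_0\le B$. If $g>2$ and $\xi<0$, then

$$0<u_0\le B+(1+\sigma)g|\xi|/5\le B+(g-1)|\xi| .$$

So $\Gamma$ is never kept, and by Lemma 6(2) the algorithm stays in this loop. □

**Corollary 1.** *Fix $s\ge1$, $v\ge2$ and $\kappa\ge2\alpha$. Run Algorithm 1 with soft thresholding, exact data and $f(y)=\frac12\|y\|^2$. Call $\bar x$ recovered if*

$$\lim_{\rho\to0}\ \sup_{x^0,y^0,z^0}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\|x^k-\bar x\|^2=0 .$$

*Let $\Delta$ be the supremum of those $\delta<1$ for which $\delta_{3s}\le\delta$ guarantees recovery of every $s$-sparse $\bar x$ with $\|\bar x\|_\infty\le\alpha$. Then*

$$\sqrt{2/3}-\frac\alpha\kappa\ \le\ \Delta\ \le\ \sqrt{2/3}-\frac{\alpha}{275\,\kappa}.$$

**Proof.** For $\delta=\sqrt{2/3}-\alpha/\kappa$, Assumption 1 holds and $(1-\theta)\kappa\ge\alpha$, so Theorem 1 gives the lower bound. Theorem 5 gives the upper bound, because $50\alpha+250\kappa\le275\kappa$. □

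## 6. Conclusion

With its inner loop run to the limit, ILSTAT-ADMM has the exact threshold $\delta_{3s}=\sqrt{2/3}$ for recovery in time average. Soft thresholding with a large level and a small penalty covers the whole range below this value. No admissible operator, fixed step size or penalty schedule extends that range. For soft thresholding and arbitrary initial points, a finite level $\kappa\ge2\alpha$ lowers the threshold by $\Theta(\alpha/\kappa)$, so shrinkage provably enlarges the range of recovery.

We have not shown that the last iterate converges. The examples do not cover a fixed finite number of inner steps or the inertial algorithm of [1], and we leave the exact thresholds of those variants open.
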